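# A CONVERGENCE THRESHOLD AT BFGS FOR FULL-MEMORY ACTIVE-SET BROYDEN METHODS ON A FIXED FACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several active-set methods for bound constrained optimization scale the free gradient by a principal submatrix of an inverse quasi-Newton matrix. We ask which members of the Broyden family make such a method converge when the full memory is kept. For runs that have settled on a face, the dividing line is BFGS, whose inverse-form parameter is $\theta=1$. Suppose that the gradient is Lipschitz on a compact level set, the secant pairs satisfy the usual curvature bounds, and $0<\underline\theta\le\theta_k\le1$. Then such a run has a stationary accumulation point, and it converges R-linearly if the objective is strongly convex. No bound on the matrices is assumed. In contrast, for every constant $\theta>1$ there is a strictly convex quadratic in three variables, with one bound, on which the method with $H_0=I$ and unmodified secant pairs converges to nonstationary points from an open subset of the optimal face. This happens with exact line searches, and with Armijo backtracking whenever its parameters satisfy $2\beta(1-\sigma)>1$.

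*2020 Mathematics Subject Classification.* 90C30, 90C53.

*Key words and phrases.* Bound constrained optimization, active-set method, Broyden family, preconvex class, global convergence, counterexample.

## 1. Introduction

This paper concerns the bound constrained problem

$$\min_{x\in K}f(x),\qquad K=\{x\in\mathbb R^n\mid l_i\le (x)_i\le u_i,\ i=1,\dots,n\},\tag{1.1}$$

where $-\infty\le l_i<u_i\le\infty$ and $f$ has a continuous gradient $g$. We study iterations

$$x_{k+1}=x_k+\eta_kd_k,\tag{1.2}$$

and write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Norms are Euclidean or spectral.

Active-set methods of Newton type estimate which variables are free and scale the gradient in those variables [1, 8]. A convenient scaling is a principal submatrix of an approximation $H_k$ to the inverse Hessian. It is used by Ni and Yuan [15], Kim, Sra and Dhillon [11], and Yuan and Lu [20], whose convergence results rest on uniform bounds for the scaling matrices.

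Nishio, Nakayama, Narushima and Yabe [16] obtain such bounds by taking $H_k$ from the memoryless Broyden family. We denote the parameter of the family by $\theta$ (it is $\phi^H$ in [16]). The value $\theta=0$ gives DFP and $\theta=1$ gives BFGS. The range $[0,1]$ is the *convex class*, and $(1,\infty)$ is the *preconvex class*.

The memory is dropped in [16] to save storage, and the convergence theorem there treats the two classes alike. In the experiments of [16], however, the convex class did better, although the preconvex class had been favored for unconstrained problems [14]. This suggests a question. *If the memory is kept, for which members of the family does the submatrix direction still give convergence?*

Unconstrained theory suggests no threshold at BFGS. For uniformly convex functions and Wolfe steps, convergence was proved for BFGS by Powell [18], for the restricted Broyden class by Byrd, Nocedal and Yuan [3], and for preconvex updates by Zhang and Tewarson [21]. The condition in [21] covers every constant $\theta>1$. With exact searches, all these methods produce the same points [7] and terminate on strictly convex quadratics. The counterexamples for BFGS in [5, 6] are nonconvex, and the one for DFP in [13] is not quadratic.

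These results do not carry over even after the active set has settled. The vector $y_k$ still has components in the active variables, so the submatrix need not satisfy the secant condition of the reduced problem. We know of no earlier analysis of this iteration that dispenses with bounds on the matrices.

In this paper, we answer the question for runs that have settled on a face, in the sense of Assumption 3 below.

- For $\theta_k\in[\underline\theta,1]$ with $\underline\theta>0$, under standard smoothness and curvature conditions, there is a stationary accumulation point. Convergence is R-linear if $f$ is strongly convex. On strictly convex quadratics, DFP may be included (Theorem 2.4).
- Every constant $\theta>1$ fails on a strictly convex quadratic in three variables, from an open subset of the optimal face. The steps may be exact, or Armijo steps with $2\beta(1-\sigma)>1$ (Theorem 3.3).
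- For an arbitrary backtracking factor $\beta$, failure occurs on a strongly convex function with Lipschitz gradient, for a suitable $H_0$, whenever $(1-2\sigma)\sqrt\theta>1$ (Theorem 3.4).

The threshold comes from the block of $H_k$ that belongs to the active variables. It is nonincreasing in the convex class and nondecreasing in the preconvex class. Our counterexamples need the memory, so they neither contradict [16] nor explain its experiments.

Section 2 describes the method and proves convergence. Section 3 contains the counterexamples, and Section 4 concludes.

## 2. The method and its convergence in the convex class

We first recall the search direction and the update. We then estimate the matrices and prove the convergence theorem.

Following [8, 16, 20], put

$$L(x)=\{i:(x)_i\le l_i+a_i(x)(g(x))_i\},\qquad U(x)=\{i:(x)_i\ge u_i+b_i(x)(g(x))_i\},$$

and let $F(x)$ consist of the remaining indices. The functions $a_i,b_i$ are continuous, bounded and nonnegative, with $a_i(x)>0$ if $(x)_i=l_i$ and $b_i(x)>0$ if $(x)_i=u_i$. Let $P_k$ be the coordinate projection onto the variables in $F(x_k)$. The direction is

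$$p_k=-P_kH_kP_kg_k,\qquad (d_k)_i=\begin{cases}l_i-(x_k)_i,&i\in L(x_k),\\ u_i-(x_k)_i,&i\in U(x_k),\\ \alpha_k(p_k)_i,&i\in F(x_k),\end{cases}\tag{2.1}$$

where $\alpha_k$ is the largest number in $[0,1]$ with $x_k+\alpha_kp_k\in K$. In [16] this direction is altered in some iterations at which a free variable lies on a bound. No such iteration enters our analysis, so our results hold with or without the alteration.

We write the Broyden family in the form

$$H_{k+1}=V_k\Big(H_k+(\theta_k-1)\frac{H_kz_kz_k^TH_k}{z_k^TH_kz_k}\Big)V_k^T+\frac{s_ks_k^T}{s_k^Tz_k},\qquad V_k=I-\frac{s_kz_k^T}{s_k^Tz_k},\tag{2.2}$$

where $\theta_k\ge0$ and, for some positive constants $\underline m$ and $\overline m$,

$$s_k^Tz_k\ge\underline m\|s_k\|^2,\qquad\|z_k\|\le\overline m\|s_k\|.\tag{2.3}$$

The update preserves positive definiteness. If $f$ is strongly convex with Lipschitz gradient, one may take $z_k=y_k$. For nonconvex $f$ with Lipschitz gradient, (2.3) holds for the scaled and regularized vectors $\gamma_k(y_k+\zeta_ks_k)$ of [16], which come from [4, 12]. The memoryless method replaces $H_k$ by $I$ on the right of (2.2).

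We consider two step rules.

**(A)** For fixed $\sigma,\beta\in(0,1)$, $\eta_k$ is the largest $\eta\in\{1,\beta,\beta^2,\dots\}$ with $f(x_k+\eta d_k)\le f_k+\sigma\eta g_k^Td_k$.

**(E)** $\eta_k$ minimizes $f(x_k+\eta d_k)$ over all feasible $\eta\ge0$.

**Algorithm 1.** (Full-memory active-set Broyden method)

- Step 0: Choose $x_0\in K$, a positive definite $H_0$, and one of the rules (A), (E). Put $k=0$.
- Step 1: Stop if $x_k$ is stationary, that is, a KKT point of (1.1).
- Step 2: Compute $d_k$ by (2.1), $\eta_k$ by the chosen rule, and $x_{k+1}$ by (1.2).
- Step 3: Apply (2.2), skipping it if $s_k=0$. Increase $k$ and return to Step 1.

We consider infinite runs under the following assumptions.

**Assumption 1.** The set $\Omega=\{x\in K\mid f(x)\le f_0\}$ is compact.

**Assumption 2.** The gradient is Lipschitz on $\Omega$, with constant $L_g$.

**Assumption 3.** There are $k_0$, an index set $F$ and $r_0>0$ such that, for all $k\ge k_0$:

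- $F(x_k)=F$, and $l_i+r_0\le(x_k)_i\le u_i-r_0$ for $i\in F$;
- $(x_k)_i=l_i$ for $i\in L(x_k)$, and $(x_k)_i=u_i$ for $i\in U(x_k)$.

For example, Assumption 3 holds for every $H_0$ and all $\theta_k$ if $f$ is strongly convex, the solution is strictly complementary, and $x_0$ lies on the optimal face near the solution.

We renumber so that $k_0=0$, and write $P=P_k$ and $P^\perp=I-P$. Then $P^\perp s_k=0$, and the active components of $g_k$ have the signs required by the KKT conditions. Hence an iterate or accumulation point $\bar x$ is stationary exactly when $Pg(\bar x)=0$. In an infinite run, $s_k$ is therefore a positive multiple of $p_k\neq0$. Put $B_k=H_k^{-1}$ and

$$\Delta_k=f_k-f_{k+1},\quad q_k=-g_k^Tp_k=(Pg_k)^TH_kPg_k,\quad R_k=\frac{s_k^TB_ks_k}{\|s_k\|^2},\quad S_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}.$$

Note that $R_k\le S_k$. The letters $c$ and $C$ denote positive constants that do not depend on the iteration and may change from line to line.

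The first lemma is a standard line search estimate.

**Lemma 2.1.** *Under Assumptions 1–3, for any positive definite matrices $H_k$,*

$$\Delta_k\ge c\,q_k\min\{1,\ q_k/\|p_k\|^2\}.$$

*If $f$ is strongly convex on $K$, then also $\Delta_k\ge c\|s_k\|^2$.*

*Proof.* Rule (E) decreases $f$ at least as much as rule (A), so for the first claim we consider (A). With $t=\eta_k\alpha_k$ we have $\Delta_k\ge\sigma tq_k$.

If $\eta_k=1$, then either $t=1$ or
$$t\ge \frac{r_0}{\|p_k\|}\ge \frac{r_0q_k}{\|p_k\|^2\max_\Omega\|g\|}.$$
If $\eta_k<1$, the equation $f(x_k+\bar tp_k)=f_k-\sigma\bar tq_k$ has a least positive root $\bar t<t/\beta$. The segment up to this root lies in $\Omega$, so $\bar t\ge2(1-\sigma)q_k/(L_g\|p_k\|^2)$. This proves the first claim.

Let $\mu$ be the modulus of strong convexity. Under (A), $\Delta_k\ge-\sigma g_k^Ts_k\ge\sigma\mu\|s_k\|^2/2$. Under (E), $g_{k+1}^Ts_k\le0$ gives $\Delta_k\ge\mu\|s_k\|^2/2$. ∎

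The analysis in [3] uses the fact that $B_ks_k$ is parallel to $g_k$, which fails here. We need an estimate that holds for arbitrary steps. For BFGS it is the trace and determinant estimate of [2, 18]. For $\theta_k<1$ we add to the trace a weighted sum of the ordered eigenvalues.

**Proposition 2.2.** *Let $s_k\ne0$ and $z_k$ be any vectors satisfying (2.3), and let $0<\underline\theta\le\theta_k\le1$. Then $\|B_{k+1}-B_k\|\le C(1+S_k)$, and*

$$\operatorname{tr}B_k+\sum_{j<k}\big(S_j+|\log R_j|\big)\le Ck\qquad(k\ge1).$$

*Proof.* Omit the index $k$ and scale the pair so that $\|s\|=1$. Put
$$a=\frac{Bs}{\sqrt R},\qquad a'=\frac{\sqrt R\,z}{s^Tz},\qquad v=a'-a,\qquad \tilde B=B-aa^T.$$
The standard direct form of (2.2) is

$$B_+=B'+\frac{zz^T}{s^Tz},\qquad B'=\tilde B+\phi vv^T,\qquad\phi=\frac{1-\theta}{1+\theta\,v^THv}.\tag{2.4}$$

We have $\|a\|^2=S$, $\|a'\|^2\le R\,\overline m^2/\underline m^2$ and $0\le\phi\le1-\underline\theta$. This gives the bound on $\|B_+-B\|$.

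Let $\lambda_1\le\dots\le\lambda_n$ and $\lambda'_1\le\dots\le\lambda'_n$ be the eigenvalues of $B$ and $B'$. We compare them in two ways.

First, $vv^T\preceq(1+\underline\theta)aa^T+(1+1/\underline\theta)a'a'^T$ gives $B'\preceq B-\underline\theta^2aa^T+a'a'^T/\underline\theta$. With $D=\overline m^2/(\underline m^2\underline\theta)$, it follows that

$$\lambda_j'\le\lambda_j+DR,\qquad\operatorname{tr}B'\le\operatorname{tr}B-\underline\theta^2S+DR.\tag{2.5}$$

Second, put $N=S/R$, and let $j_0$ be the least index with $\lambda_{j_0}\ge R/2$. We claim that

$$\lambda'_1=0,\qquad\lambda_j'\le4N\lambda_{j-1}/\underline\theta\quad(2\le j\le j_0).\tag{2.6}$$

We have $v^Ts=0$ and $x^T\tilde Bx=\min_t(x+ts)^TB(x+ts)$. The Cauchy–Schwarz inequality therefore gives $vv^T\preceq(v^THv)\tilde B$. Hence $0\preceq B'\preceq\tilde B/\underline\theta$, and $\lambda_1'=0$.

Let $E$ be the span of the first $j-1$ eigenvectors of $B$, and let $s''$ be the component of $s$ orthogonal to $E$. Then $R\le R/2+\|s''\|\|Bs\|$ and $\|Bs\|^2=NR^2$, so $\|s''\|^2\ge1/(4N)$. For $x=e+ts$ with $e\in E$,

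$$x^T\tilde Bx\le\lambda_{j-1}\|e\|^2,\qquad\|x\|^2\ge\|e\|^2-(e^Ts)^2\ge\|e\|^2\|s''\|^2.$$

These vectors $x$ form a $j$-dimensional space, so the minimax principle proves (2.6).

Now choose positive constants $w_n,\dots,w_1$, in this order, so that

$$w_j\ge N_j,\qquad w_j\ge4N_jw_{j+1}/\underline\theta\ \ (j<n),\qquad\text{where } N_j=\frac{2D}{\underline\theta^2}\Big(1+\sum_{i>j}w_i\Big)\ \ (0\le j\le n).$$

Define $\Psi(B)=\operatorname{tr}B+\sum_jw_j\lambda_j$. Let $J$ be the largest $j\in\{0,\dots,j_0\}$ such that $j=0$ or $N\le N_{j-1}$. The $N_j$ decrease, so (2.6) gives $w_j\lambda'_j\le w_{j-1}\lambda_{j-1}$ for $2\le j\le J$. Using (2.5) for the trace and for $j>J$, and reading $w_0\lambda_0$ as $0$, we obtain

$$\Psi(B')-\Psi(B)\le-\underline\theta^2S+\tfrac12\underline\theta^2N_JR-w_J\lambda_J.$$

If $J<j_0$, then $N_JR<S$. If $J=j_0$, then $w_J\lambda_J\ge N_JR/2$. In both cases the right side is at most $-\underline\theta^2S/2$. Adding $zz^T/s^Tz$ increases $\Psi$ by at most a constant. Summation gives $\operatorname{tr}B_k+\sum_{j<k}S_j\le Ck$.

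Finally, $\phi\ge0$ gives $\det B_+\ge(s^Tz/R)\det B\ge(\underline m/R)\det B$. Since $\det B_k\le(Ck)^n$, we get $\sum_{j<k}\log(1/R_j)\le Ck$. It remains to note that $|\log R|\le\log(1/R)+2S$. ∎

The next lemma passes from $H_k$ to its principal submatrix.

**Lemma 2.3.** *Suppose that Assumption 3 holds and that $0\le\theta_k\le1$ for all $k$. Then*

$$\frac{q_k}{\|p_k\|^2}\ge\frac{R_k}{2(1+\|H_0\|S_k)}.$$

*Proof.* Since $P^\perp s_k=0$, we have $P^\perp V_k=P^\perp$, and (2.2) yields

$$P^\perp H_{k+1}P^\perp=P^\perp H_kP^\perp+(\theta_k-1)\frac{P^\perp H_kz_kz_k^TH_kP^\perp}{z_k^TH_kz_k}.\tag{2.7}$$

Thus $\|P^\perp H_kP^\perp\|\le\|H_0\|$. Omit $k$ and put $v=PBp=Bp-P^\perp Bp$. Then

$$v^THv\le2p^TBp+2\|H_0\|\|Bp\|^2=2(1+\|H_0\|S)\,p^TBp.$$

Also $p^TBp=p^Tv=-(Pg)^THv$, so $(p^TBp)^2\le q\,v^THv$. The two inequalities give the claim. ∎

We can now prove the convergence theorem.

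**Theorem 2.4.** *Let Algorithm 1 generate an infinite sequence, and suppose that Assumptions 1–3 and (2.3) hold.*

1. *If $0<\underline\theta\le\theta_k\le1$, then $\liminf_k\|Pg_k\|=0$, and $\{x_k\}$ has a stationary accumulation point.*
2. *If, in addition, $f$ is strongly convex on $K$, then $x_k$ converges R-linearly to the solution of (1.1).*
3. *If $f$ is a strictly convex quadratic and $z_k=y_k$, the conclusion of part 2 holds for all $\theta_k\in[0,1]$.*

*Proof.* **Part 1.** Put $t_k=1+S_k+|\log R_k|$. By Proposition 2.2, there is $C_0$ with $\sum_{k<N}t_k\le C_0N$ for every $N$. Whenever $t_k\le2C_0$, Lemmas 2.1 and 2.3 give

$$\Delta_k\ge cq_k,\qquad q_k\ge\frac{\|Pg_k\|^2}{\|B_k\|}\ge\frac{c\|Pg_k\|^2}{k+1}.\tag{2.8}$$

For every $N$, at least half of the indices below $N$ have $t_k\le2C_0$. So the sum of $1/(k+1)$ over these indices diverges. Since $\sum\Delta_k<\infty$ and $\Omega$ is compact, part 1 follows.

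**Part 2.** By part 1, the solution $x_*$ lies on the face containing the iterates. Hence $f_k-f(x_*)\le\|Pg_k\|^2/(2\mu)$. With (2.8) alone this gives only a polynomial rate, so we examine several steps at once.

Fix $N$. Call $k<N$ *regular* if $\sum_{j=k}^{k+T-1}t_j\le2C_0T$ for all $1\le T\le N-k$. At least $N/2$ indices are regular, by the argument of Pliss [17]. Indeed, going from left to right, we can cover the other indices by disjoint intervals on which the mean of $t_j$ exceeds $2C_0$.

Let $k$ be regular and $k+T\le N$. Put $\xi=x_{k+T}-x_k$ and $Y=-g_k^T\xi$. Strong convexity, the identity $P\xi=\xi$ and (2.8) give

$$Y\ge f_k-f_{k+T}+\frac\mu2\|\xi\|^2,\qquad Y^2\le q_k\,\xi^TB_k\xi\le C\Delta_k\,\xi^TB_k\xi.\tag{2.9}$$

For $k\le j<k+T$ we have $\|B_ks_j\|\le(S_j+\|B_j-B_k\|)\|s_j\|\le CT\|s_j\|$. By Lemma 2.1,

$$\|B_k\xi\|^2\le CT^3\sum_{j=k}^{k+T-1}\|s_j\|^2\le CT^3Y.$$

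Hence $\xi^TB_k\xi\le\|\xi\|\|B_k\xi\|\le CT^{3/2}Y$. If $\lambda\ge2$, $T\le\lambda^2$ and $B_k$ has no eigenvalue in $(\lambda,\lambda^6]$, we also have

$$\xi^TB_k\xi\le\lambda\|\xi\|^2+\lambda^{-6}\|B_k\xi\|^2\le C\lambda Y.$$

Substituting in (2.9), we find $C_1\ge1$, independent of $N,k,T,\lambda$, such that

$$f_k-f_{k+T}\le C_1T^{3/2}\Delta_k,\tag{2.10}$$

and, under the additional conditions just stated,

$$f_k-f_{k+T}\le C_1\lambda\Delta_k.\tag{2.11}$$

Let $\Lambda\ge2$ be an integer, to be chosen below. The $n+1$ intervals $(\lambda,\lambda^6]$ with $\lambda=\Lambda^{6^i}$, $0\le i\le n$, are disjoint, so the spectrum of each $B_k$ misses one of them. Thus one of these intervals is missed for at least $N/(2n+2)$ regular indices. Fix its $\lambda$ and call these indices *marked*. For large $N$, divide $[0,N)$ into at most $2N/\lambda^2$ blocks of length at most $\lambda^2$.

Consider a block $[k',k'')$ containing $\ell\ge1$ marked indices. By (2.11), each marked step reduces $f_k-f_{k''}$ by at least the fraction $1/(C_1\lambda)$. So the first and last marked indices of the block satisfy

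$$\Delta_{\rm last}\le f_{\rm last}-f_{k''}\le e^{-(\ell-1)/(C_1\lambda)}(f_{\rm first}-f_{k''})\le2C_1\lambda\,e^{-\ell/(C_1\lambda)}\Delta_{\rm first}.$$

From the last marked index $k$ of a block to the next marked index $\bar k$, (2.10) gives $\Delta_{\bar k}\le C_1T^{3/2}\Delta_k$ with $T=\bar k+1-k$. These lengths $T$ sum to at most $2N$, and $\log T\le2\log\lambda+T/\lambda^2$. Multiplying all the inequalities, we find for the last marked index $k_*$ that

$$\log\frac{\Delta_{k_*}}{f_0-f(x_*)}\le-N\Big[\frac1{(2n+2)C_1\lambda}-\frac{C_2\log\lambda}{\lambda^2}\Big],$$

where $C_2$ depends only on $C_1$.

Choose $\Lambda$ so that the bracket is positive for all $\lambda\ge\Lambda$. Only $n+1$ values of $\lambda$ occur, so $\Delta_{k_*}\le Ce^{-cN}$. By (2.8),

$$\frac\mu2\|x_N-x_*\|^2\le f_N-f(x_*)\le\frac{\|Pg_{k_*}\|^2}{2\mu}\le CNe^{-cN}.$$

**Part 3.** Let $Q$ be the Hessian. Fletcher [9] proved that, in the convex class and for arbitrary steps, the eigenvalues of $Q^{1/2}H_kQ^{1/2}$ stay in the smallest interval containing $1$ and their initial values. Lemma 2.1 therefore gives $\Delta_k\ge c\|Pg_k\|^2$. Hence $Pg_k\to0$, the solution lies on the face, and $\Delta_k\ge c(f_k-f(x_*))$. ∎

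The rate cannot be superlinear in general. If $f$ is quadratic, $z_k=y_k$ and $H_0=Q^{-1}$, then $H_k=Q^{-1}$ for all $k$. The iteration is then a gradient method with a fixed preconditioner, which in general differs from the inverse of the reduced Hessian.

## 3. Counterexamples in the preconvex class

Throughout this section, $\theta_k=\theta>1$, $z_k=y_k$, and $K=\{(\xi,t)\in\mathbb R^2\times\mathbb R\mid t\ge0\}$. We first reduce the method on a family of quadratics to a recurrence in the plane, and then show that this recurrence can be trapped.

Let $A$ be a symmetric $2\times2$ matrix with $A-I$ positive definite, let $b\in\mathbb R^2$ be nonzero, and let $\kappa>0$. Consider

$$f(\xi,t)=\tfrac12\|A^{1/2}\xi+\kappa tb\|^2+\tfrac12t^2+\kappa^2t,\qquad x_0=(\xi_0,0),\qquad H_0=I.\tag{3.1}$$

This function is strictly convex. Its only stationary point in $K$ is the origin, which is strictly complementary.

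We use the coordinates $(v,\kappa t)$ with $v=A^{1/2}\xi$. This change is block diagonal, so it preserves $p_k$, the update and the step rules. We identify $\mathbb R^2$ with the face $t=0$. In the new coordinates, on this face,

$$f=\tfrac12\|v\|^2,\qquad g=(v,\ b^Tv+\kappa),\qquad y_k=(s_k,\ b^Ts_k),\qquad H_0=\operatorname{diag}(A,\kappa^2).$$

Since $\|v_k\|$ decreases, for $\kappa>\|b\|\|v_0\|$ we always have $L(x_k)=\{3\}$, $F(x_k)=\{1,2\}$ and $\alpha_k=1$. Thus Assumptions 1–3 and (2.3) hold.

For $h\in\mathbb R^2$, write $\hat h=(h,-1)\in\mathbb R^3$. For $v_0\neq0$, let $e,e'$ be an orthonormal basis of the face with $e$ parallel to the first direction $-Av_0$. Let $A_{ij}$ and $b_i$ denote components in this basis.

**Proposition 3.1.** *Suppose that $b_1b_2\ne0$ and that $\kappa$ is large. For $k\ge1$,*

$$H_k=\operatorname{diag}(I,0)+\omega\,\hat b\hat b^T+W_k\hat h_k\hat h_k^T,$$

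*where $h_1=b_1e+\chi e'$ and*

$$h_{k+1}=h_k-\frac{\hat h_k^Ty_k}{\|s_k\|^2}s_k,\quad W_{k+1}=W_k\Big(1+\frac{(\theta-1)X_k}{1+X_k}\Big),\quad X_k=W_k\|h_{k+1}-h_k\|^2.\tag{3.2}$$

*The numbers $\omega,W_1,\chi$ depend continuously on $v_0$. As $\kappa\to\infty$, locally uniformly in $v_0$,*

$$W_1\to\infty,\qquad\omega\to\frac{A_{22}-1}{b_2^2},\qquad W_1\chi\to-\frac{(\theta-1)A_{12}}{b_1}-\frac{A_{22}-1}{b_2}.\tag{3.3}$$

*Proof.* In the first update we may take $s_0=e$ and $y_0=(e,b_1)$. Put $\nu=(b_1e,-1)$. Then $V_0$ maps $e$, $e'$ and the third unit vector to $0$, $e'$ and $-\nu$. Hence

$$H_1-\operatorname{diag}(I,0)=(A_{22}-1)e'e'^T+\kappa^2\nu\nu^T+\frac{\theta-1}{A_{11}+\kappa^2b_1^2}(\kappa^2b_1\nu-A_{12}e')(\kappa^2b_1\nu-A_{12}e')^T.$$

Write this as $E_{11}\nu\nu^T+E_{12}(\nu e'^T+e'\nu^T)+E_{22}e'e'^T$. Then $E_{11}\to\infty$, $E_{12}\to-(\theta-1)A_{12}/b_1$ and $E_{22}\to A_{22}-1$. Since $\hat b=\nu+b_2e'$ and $\hat h_1=\nu+\chi e'$, the required representation of $H_1$ holds with

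$$\omega=\frac{E_{11}E_{22}-E_{12}^2}{E_{11}b_2^2-2E_{12}b_2+E_{22}},\qquad W_1=E_{11}-\omega,\qquad W_1\chi=E_{12}-\omega b_2.$$

This gives (3.3).

The symmetric matrix $G=\operatorname{diag}(I,0)+\omega\hat b\hat b^T$ satisfies $Gy_k=s_k$ for every $k$. If $H_k=G+W_k\hat h_k\hat h_k^T$, it follows that

$$V_kGV_k^T+\frac{s_ks_k^T}{s_k^Ty_k}=G,\qquad V_kH_ky_k=W_k(\hat h_k^Ty_k)V_k\hat h_k,\qquad y_k^TH_ky_k=\|s_k\|^2(1+X_k).$$

Since $V_k\hat h_k=\hat h_{k+1}$, substitution in (2.2) proves (3.2). ∎

Put $M=I+\omega bb^T$ and $\pi_k=h_k^Tv_k$. The search direction is $-(Mv_k+W_k\pi_kh_k)$. If $\pi_k\neq0$, it equals $-w_k/\delta_k$, where

$$\delta_k=\frac1{W_k\pi_k},\qquad w_k=h_k+\delta_kMv_k.$$

Write $m_k=v_k^TMv_k$ and $m_k'=v_k^TMv_{k+1}$. The exact step size is

$$\eta_k^*=\frac{W_k^{-1}+\delta_k^2m_k}{\|w_k\|^2}.\tag{3.4}$$

Let $\tau_k=\eta_k/\eta_k^*$. Rule (E) gives $\tau_k=1$. The Armijo inequality is equivalent to $\tau_k\le2(1-\sigma)$, so rule (A) gives

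$$2\beta(1-\sigma)<\tau_k\le2(1-\sigma)\qquad\text{whenever }\eta_k^*\le1/2.\tag{3.5}$$

With $\rho_k=(b-h_k)^Tw_k/\|w_k\|^2$, the iteration is

$$v_{k+1}=v_k-\tau_k\frac{\pi_k+\delta_km_k}{\|w_k\|^2}w_k,\qquad h_{k+1}=h_k+\rho_kw_k=(1+\rho_k)w_k-\delta_kMv_k.\tag{3.6}$$

The inner product of these two vectors is

$$\pi_{k+1}=-(\tau_k-1)(1+\rho_k)(\pi_k+\delta_km_k)-\delta_km_k'.\tag{3.7}$$

Moreover, $b-h_{k+1}$ is orthogonal to $w_k$. If $\pi_{k+1}\ne0$, this gives

$$\rho_{k+1}\|w_{k+1}\|^2=(b-h_{k+1})^TM(\delta_{k+1}v_{k+1}-\delta_kv_k).\tag{3.8}$$

The next lemma is the main step. The iterates zigzag, the zigzag makes $W_k$ grow, and this growth turns the search direction toward a tangent of the level curve.

**Lemma 3.2.** *Use rule (E), or rule (A) with $2\beta(1-\sigma)>1$. Let $\bar M$ be positive definite. Let $\bar v,\bar h$ be nonzero orthogonal vectors such that $b-\bar h$ is a nonzero multiple of $\bar v$. For every sufficiently small $r>0$ there is $\varepsilon>0$, depending only on these data, $r$, $\theta$ and the step rule, with the following property. If, for some $j\ge1$, $\pi_j\ne0$ and*

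$$\|M-\bar M\|,\ \ \|v_j-\bar v\|,\ \ \|h_j-\bar h\|,\ \ W_j^{-1},\ \ |\delta_j|\ <\varepsilon,$$

*then $v_k$ converges to a point within distance $r$ of $\bar v$.*

*Proof.* Renumber so that $j=1$, and take $\varepsilon\le r$. Call $k$ *near* if $\pi_k\neq0$ and $\|v_k-\bar v\|,\|h_k-\bar h\|,|\delta_k|\le r$. Suppose that $1,\dots,N$ are near. All constants below are independent of $N$ and of the small numbers $r$ and $\varepsilon$.

For $k\le N$, we have $\pi_k,\rho_k=O(r)$, $w_k=\bar h+O(r)$, and $m_k,m_k'=\bar v^T\bar M\bar v+O(r)$. Also $\pi_1,\rho_1=O(\varepsilon)$. Since $W_k$ is nondecreasing, $\eta_k^*\le1/2$, and so $\tau_k\ge1$ under either rule. The numbers $\pi_k$ and $\delta_k$ have the same sign. By (3.7), $\pi_{k+1}$ is nonzero and has the opposite sign, with

$$|\pi_{k+1}|=(\tau_k-1)(1+\rho_k)(|\pi_k|+m_k|\delta_k|)+m_k'|\delta_k|.\tag{3.9}$$

The signs of $\delta_k$ alternate and $(b-\bar h)^T\bar M\bar v\ne0$, so the two terms in (3.8) do not cancel. Thus

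$$c(|\delta_k|+|\delta_{k-1}|)\le\|h_{k+1}-h_k\|\le C(|\delta_k|+|\delta_{k-1}|)\qquad(2\le k\le N).\tag{3.10}$$

We claim that

$$\Sigma:=\sum_{k=1}^{N+1}(|\pi_k|+|\delta_k|)\le C\sqrt\varepsilon.\tag{3.11}$$

*Rule (E).* Here $|\pi_{k+1}|=m_k'|\delta_k|$, that is, $W_{k+1}|\delta_k\delta_{k+1}|=1/m_k'$. For $2\le k\le N$, (3.10) gives $X_k\ge cW_k|\delta_k\delta_{k-1}|$, which is bounded away from zero. Hence $W_{k+1}\ge(1+c)W_k$, and for small $r$,

$$\frac{|\delta_{k+1}|}{|\delta_{k-1}|}=\frac{W_k\,m'_{k-1}}{W_{k+1}\,m_k'}\le\frac{1+Cr}{1+c}\le\frac1{1+c/2}.$$

Since $|\delta_1|<\varepsilon$ and $|\delta_2|\le|\pi_1|/m_1'\le C\varepsilon$, we obtain $\Sigma\le C\varepsilon$.

*Rule (A).* By (3.5) and (3.9), for small $r$ and $k\le N$,

$$c(|\pi_k|+|\delta_k|)\le|\pi_{k+1}|\le(1-\sigma)|\pi_k|+C|\delta_k|.\tag{3.12}$$

Because $|\pi_k\delta_k|=1/W_k$, the left inequality gives $|\pi_{k+1}|\ge2cW_k^{-1/2}$. Therefore $W_k\delta_k^2\le C$ for $2\le k\le N+1$. In particular, $|\delta_{N+1}|\le C\sqrt\varepsilon$.

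For $2\le k\le N$, this bound and (3.10) give $X_k/(1+X_k)\ge cW_k\delta_k^2$. By (3.2),

$$W_k^{-1/2}-W_{k+1}^{-1/2}\ge cW_k^{1/2}\delta_k^2,\qquad\text{so}\qquad\sum_{k=2}^NW_k^{1/2}\delta_k^2\le C\sqrt\varepsilon.$$

Now $|\delta_k|=(W_k^{1/2}\delta_k^2)^{2/3}|\pi_k|^{1/3}$, and Hölder's inequality yields $\sum_{k=2}^N|\delta_k|\le C\varepsilon^{1/3}\Sigma^{1/3}$. The right inequality of (3.12) gives $\sum_{k\le N+1}|\pi_k|\le C\varepsilon+C\sum_{k\le N}|\delta_k|$. Hence
$$\Sigma\le C\varepsilon^{1/2}+C\varepsilon^{1/3}\Sigma^{1/3},$$
and (3.11) follows from Young's inequality.

Under either rule, (3.6), (3.10) and (3.11) now give

$$\sum_{k=1}^N\big(\|v_{k+1}-v_k\|+\|h_{k+1}-h_k\|\big)\le C\sqrt\varepsilon.$$

If $\varepsilon$ is small enough relative to $r$, then $N+1$ is near. By induction every index is near, and the last bound proves convergence. ∎

It remains to show that runs starting from $H_0=I$ enter this trap.

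**Theorem 3.3.** *Let $\theta>1$, and apply Algorithm 1 with $\theta_k=\theta$ and $z_k=y_k$ to (3.1).*

1. *With rule (E), there are $A$, $b$, $\kappa$ and a nonempty open set of $\xi_0\in\mathbb R^2$ for which $x_k$ converges to a nonstationary point.*
2. *Use rule (A) with $2\beta(1-\sigma)>1$. Let $A\succ I$ and $b\ne0$ be arbitrary, with $A$ not a multiple of $I$. There are at most four lines through the origin such that, for every compact set $\mathcal C\subset\mathbb R^2$ avoiding them and all sufficiently large $\kappa$, the sequence $x_k$ converges to a nonstationary point for every $\xi_0\in\mathcal C$.*

*Proof.* **Part 1.** Take $b=(1,1)$, $\bar h=(1,0)$, $\bar v=(0,1)$ and $\bar M=I+bb^T$. Let $\varepsilon$ be given by Lemma 3.2 for some $r<1$. Choose $a>0$ with $1+(\theta-1)a>1/\varepsilon$, and put

$$A=\begin{pmatrix}a^2+2&a\\a&2\end{pmatrix},\qquad v_0=(-2/a,\ 1).$$

Then $A\succ I$, and $Av_0$ is parallel to $(1,0)$. So we may take $e=\bar h$ and $e'=\bar v$, and the exact step gives $v_1=\bar v$ and $\pi_1=\chi$. By (3.3), as $\kappa\to\infty$,

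$$M\to\bar M,\qquad h_1\to\bar h,\qquad W_1\to\infty,\qquad\delta_1\to-\frac1{1+(\theta-1)a}.$$

For large $\kappa$, the hypotheses of Lemma 3.2 hold with $j=1$. By continuity they hold for all nearby $v_0$.

**Part 2.** Exclude the lines on which $v_0$ is an eigenvector of $A$, or $Av_0$ is parallel or orthogonal to $b$. By compactness, it suffices to consider a sequence of problems in which $\kappa\to\infty$ and $v_0$ tends to a point $v_0^*$ outside these lines, and to prove failure for all but finitely many of them. Limits below refer to this sequence.

Let $e,e',b_1,b_2,A_{22}$ belong to $v_0^*$, and put

$$\bar v=(e'^Tv_0^*)e',\qquad\bar h=b_1e,\qquad\bar M=I+\frac{A_{22}-1}{b_2^2}bb^T.$$

These satisfy the conditions of Lemma 3.2, and $M\to\bar M$. We claim that, for each fixed $k\ge1$,

$$h_k\to\bar h,\quad e'^Tv_k\to e'^T\bar v,\quad0<\liminf|\pi_k|\le\limsup|\pi_k|\le(1-2\sigma)^k\|b\|\|v_0^*\|.\tag{3.13}$$

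The first exact step size is at most $1/\lambda_{\min}(A)$. Hence
$$1<\min\{\lambda_{\min}(A),2\beta(1-\sigma)\}\le\tau_0\le2(1-\sigma).$$
Also $\pi_1=-(\tau_0-1)b_1e^Tv_0^*+o(1)$, and $e^Tv_0^*\ne0$ because $A$ is positive definite. With (3.3), this proves (3.13) for $k=1$.

Suppose that (3.13) holds for $k$. Since $W_k\ge W_1\to\infty$, we have $\delta_k\to0$, $w_k\to\bar h$, $\rho_k\to0$ and $\eta_k^*\to0$. By (3.7), $\pi_{k+1}=-(\tau_k-1)\pi_k+o(1)$. Now (3.5) and (3.6) give (3.13) for $k+1$.

Finally, $\pi_k=b_1e^Tv_k+o(1)$. Fix a small $r<\|\bar v\|$ and then a sufficiently large $j$. By (3.13), the hypotheses of Lemma 3.2 hold at index $j$ for all but finitely many problems in the sequence. ∎

Since $r$ is arbitrary, the limit in part 2 tends to the minimizer on the first search line as $\kappa\to\infty$. The whole run then achieves little more than one exact steepest descent step.

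Ill-conditioning of $f$ is not essential if $H_0$ may be chosen. Let $f(x)=\frac12x^TQx+(x)_3$, where $Q$ is any positive definite $3\times3$ matrix with $(Q_{13},Q_{23})\ne0$. A block diagonal change of variables makes the reduced Hessian equal to $I$ and the coupling vector equal to $b$. The iteration on the face is homogeneous in $v_0$, and $(g_k)_3>0$ when $v_0$ is small. Taking $H_0=\operatorname{diag}(A,\kappa^2)$ in these variables reproduces the failure, from points arbitrarily near the solution.

The values $\beta=1/2$ and $\sigma=10^{-4}$ used in [16] just miss the condition $2\beta(1-\sigma)>1$. The next theorem covers them, for each preconvex value $\theta=1.25,\,1.5,\,1.75$ tested there. The price is a nonquadratic objective and a chosen $H_0$.

**Theorem 3.4.** *Let $\sigma,\beta\in(0,1)$ and $(1-2\sigma)\sqrt\theta>1$. There are a strongly convex function on $\mathbb R^3$ with Lipschitz gradient, a point $x_0\in K$ and a positive definite $H_0$ for which Algorithm 1, with rule (A), $\theta_k=\theta$ and $z_k=y_k$, satisfies Assumptions 1–3 and converges to a nonstationary point.*

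*Proof.* Fix $\tau$ with $\max\{2\beta(1-\sigma),\,1+\theta^{-1/2}\}<\tau<2(1-\sigma)$. We seek $f$ with $f(v,0)=\|v\|^2/2$ and $g(v,0)=(v,\psi(v))$, where $\psi>0$. Take

$$v_0=(1,1),\qquad h_0=(1,0),\qquad H_0=\operatorname{diag}(I,0)+W_0\hat h_0\hat h_0^T.$$

The matrix $G=\operatorname{diag}(I,0)$ satisfies $Gy_k=s_k$, so (3.2) and (3.4)–(3.7) hold from $k=0$ with $M=I$. Now $\rho_k$ is at our disposal: any value is realized by prescribing

$$\psi(v_{k+1})-\psi(v_k)=h_{k+1}^Ts_k.\tag{3.14}$$

If $\tau\eta_k^*$ is a positive integer power of $\beta$, rule (A) gives $\tau_k=\tau$. By (3.4), this holds at $k=0$ for arbitrarily large values of $W_0$. We arrange it inductively for every $k$.

Put $\Gamma=2/\beta$ and $1+\rho_k=\lambda/\|h_k\|$, where $\lambda\in[2\Gamma,2\Gamma^2]$ for even $k$ and $\lambda\in[1,\Gamma]$ for odd $k$. Write $n_k=h_k/\|h_k\|$, $t_k=n_k^Tv_k$ and $\varepsilon_k=1/(W_kt_k^2)$. Suppose that $\varepsilon_0,\dots,\varepsilon_k$ are small. Then $\|v_k\|\le\sqrt2$, $1/2\le\|h_k\|\le3\Gamma^2$ and $\delta_k=O(\varepsilon_k|t_k|)$. Uniformly in $\lambda$, (3.6) and (3.7) give

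$$h_{k+1}=\lambda n_k+O(\varepsilon_k),\qquad t_{k+1}=(1-\tau)t_k(1+O(\varepsilon_k)),\qquad s_k=-\tau t_k(n_k+O(\varepsilon_k)).$$

The two intervals are separated by $\Gamma>2$, so $\|h_{k+1}-h_k\|\ge1$. By (3.2), $W_{k+1}=\theta W_k(1+O(\varepsilon_k))$. Consequently,

$$\varepsilon_{k+1}=\frac{\varepsilon_k(1+O(\varepsilon_k))}{\theta(\tau-1)^2},\qquad\eta^*_{k+1}=\frac{1+O(\varepsilon_k)}{\theta W_k\lambda^2}.$$

As $\lambda$ crosses its interval, $\eta_{k+1}^*$ changes continuously by a factor greater than $1/\beta$. We can therefore choose $\lambda$ so that $\tau\eta^*_{k+1}$ is a power of $\beta$. Since $\theta(\tau-1)^2>1$, the $\varepsilon_k$ decrease geometrically when $W_0$ is large, which closes the induction.

It follows that $\sum\varepsilon_k=O(1/W_0)$ and, uniformly in $k$,

$$s_k=-\tau(1-\tau)^k\big((1,0)+O(1/W_0)\big).$$

Thus $v_k$ converges to $(0,1)+O(1/W_0)\ne0$. For $j<k$,

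$$\|v_k-v_j\|\ge(\tau-1)^j\big(2-\tau-O(1/W_0)\big),\qquad|\psi(v_k)-\psi(v_j)|\le C(\tau-1)^j.$$

So the values prescribed by (3.14) are bounded and Lipschitz. With $\psi(v_0)$ large, they extend to a bounded Lipschitz function $\psi\ge1$ on $\mathbb R^2$.

We use Whitney's extension theorem [19, Chapter VI]. It states that bounded values and gradients prescribed on a closed set extend to a function with Lipschitz gradient, provided that the prescribed gradients are Lipschitz and the first-order Taylor remainders are $O(\|x-x'\|^2)$. On the plane $t=0$, prescribe the value $0$ and the gradient $(0,0,\psi)$. The remainders vanish, so there is an extension $\Phi$.

For small $\mu>0$, the function $\|x\|^2/2+\mu\Phi(x)$ is strongly convex and has gradient $(v,\mu\psi(v))$ on the face. Rescaling the third variable by $\mu$ gives the required $f$. ∎

The failure needs both the memory and the active components of $y_k$. Under (2.3), memoryless matrices with bounded $\theta_k$ range over a compact set of positive definite matrices. By Lemma 2.1, the memoryless method of [16] therefore converges linearly on all the examples above. Alternatively, one may replace $y_k$ by $Py_k$, as in Kelley's projected BFGS method [10]. The free block of $H_k$ then follows the ordinary Broyden update for the reduced problem.

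## 4. Conclusion

On a fixed face, the full-memory submatrix method has a convergence threshold at BFGS. Under the hypotheses of Theorem 2.4, parameters in $[\underline\theta,1]$ give a stationary accumulation point, and R-linear convergence for strongly convex objectives. Every constant parameter above $1$ can fail, even on a quadratic with exact line searches. For the preconvex class, dropping the memory thus protects convergence as well as saving storage.

We have not treated runs that violate Assumption 3. DFP is covered only for quadratics, the counterexamples use unscaled secant pairs, and the constants in our convergence proof deteriorate quickly with $n$.
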